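\documentclass[fleqn,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title{A short proof of a corrected central limit theorem for the depth-based rank covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract:
The Depth Covariance Matrix (DCM) of \citet{maj15} is a covariance matrix of spatial signs weighted by a function of data depth. The main theorem of that paper asserts that the sample DCM has the same normal limit as it would have if depth and location were known. We show that this statement is false, so it has no proof at its stated strength. The limiting covariance is wrong at the bivariate normal distribution, and the hypotheses do not even imply $\sqrt n$-consistency. We then give a short proof of a corrected theorem. One Taylor inequality disposes of the estimated location, under a weaker moment condition than before, and one second moment calculation gives the missing contribution of the estimated depth. The additional condition that we need is verified for halfspace depth at every distribution with a density, and for Mahalanobis and projection depths under standard assumptions. In a normal example, the corrected covariance accounts for the efficiency found in the original simulations.

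\section{Introduction}

The Sign Covariance Matrix (SCM) gives robust principal components at little computational cost \citep{locantore99,visuri00}, at the price of low efficiency \citep{magyar14}. To recover some of this loss, \citet{maj15} multiplies each spatial sign by a decreasing function of the depth of the observation, and calls the covariance matrix of the resulting vectors the DCM. The main result there, Theorem 4.2, is a central limit theorem (CLT) for the sample DCM, according to which neither the estimated center nor the estimated depth affects the limit. The same limiting covariance is stated under other conditions, with a sketch of proof, in Theorem 3.3 of the preprint of \citet{mc19}.

The assertion about depth already fails on the real line. Take the uniform distribution on $[-2,-1]\cup[1,2]$, center at the sample mean, and multiply each sign by $1/2$ minus the halfspace depth, as \citet{maj15} does. All hypotheses of the theorem hold. The squared signs equal one almost surely, and the $i^{\text{th}}$ order statistic has sample depth $\min(i,n+1-i)/n$. Hence the sample DCM is not random. Yet the asserted limiting variance is $\Var\{(U-1/2)^2\}=1/180$, with $U$ uniform on $[0,1]$. The theorem therefore has to be corrected before its proof can be simplified, and we do both.

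Two lines of earlier work are closest to ours. The first concerns the SCM with estimated location, treated by \citet{durre14} and, in Hilbert spaces, by \citet{boente18}. Both assume an inverse moment of order $3/2$. The proof of \citet{durre14}, on which \citet{maj15} relies, iterates an algebraic identity, bounds the resulting terms by the strong laws of Kolmogorov and Marcinkiewicz, and treats separately the observations that coincide with the estimated center. We replace these steps by one inequality and dominated convergence. This needs only an inverse moment of order $1$, and it allows estimated weights.

The second line concerns depth-weighted means and scatter matrices \citep{dumbgen92,masse04,zch04,zc05}, for which the sample depth is known to contribute to the limit. The form of our correction term, and the linearization of the weight that leads to it, come from there; see especially Theorem 2.2 of \citet{zc05}. That theorem assumes a uniform expansion of the sample depth whose kernels form a Donsker class. By using exchangeability and the projection of \citet{hoeffding48}, we need the expansion only at a single observation, with a square integrable kernel.

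Section \ref{sec:prelim} fixes notation, and Section \ref{sec:dcm} treats the population DCM. Section \ref{sec:asymp} contains the corrected theorem, multivariate counterexamples to the original one, and the consequences for eigenvectors and eigenvalues. Robustness and efficiency are discussed in Section \ref{sec:eff}, and Section \ref{sec:concl} concludes. Appendix \ref{app:A} evaluates a limiting variance, and the proofs are in Appendix \ref{app:B}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spatial signs}
We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ for the Frobenius norm of a matrix or the operator norm of a matrix-valued linear map. The spatial sign is $S(x)=x/|x|$, with $S(0)=0$. Put $Q(x)=S(x)S(x)^T$. Away from the origin, $Q$ is smooth, even and homogeneous of degree $0$. So its derivative $Q'$ is odd, and $\|Q'(x)\|\le C/|x|$, where $C$ denotes a constant depending only on the dimension $p$. Moreover,
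\begin{equation}\label{eq:taylor}
\|Q(x-t)-Q(x)+Q'(x)t\|\le C\min\left(\frac{|t|}{|x|},\frac{|t|^2}{|x|^2}\right),\qquad x\ne0,\ t\in\R^p .
\end{equation}
Indeed, by homogeneity we may take $|x|=1$. Then (\ref{eq:taylor}) is Taylor's theorem if $|t|\le1/2$, while for $|t|>1/2$ the left side is at most $2+\|Q'(x)\||t|\le(4+\|Q'(x)\|)|t|$. The case $t=x$ is included.

\subsection{Data depth and weights}
Let $X,X_1,X_2,\ldots$ be iid with distribution $F$ on $\R^p$, and let $F_n$ be the empirical distribution of $X_1,\ldots,X_n$. We call $F$ symmetric about $\mu$ if $X-\mu$ and $\mu-X$ have the same law. A depth $D(x,F)$ takes values in a compact interval $I$, and is measurable in $x$ and in the sample. Among the usual axioms we use only the first (the labels (D1) and (D5) are those of \citet{maj15}):

\vspace{.5em}
\noindent\textbf{(D1)} \textit{Affine invariance}: $D(Ax+b,F_{AX+b})=D(x,F_X)$ for nonsingular $A$.
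\vspace{.5em}

\noindent The three depths used by \citet{maj15} have $I=[0,1]$:
\begin{itemize}
\item \textbf{Halfspace depth} is $\inf_{|u|=1}F(H_{x,u})$, where $H_{x,u}=\{y:u^T(y-x)\ge0\}$.
\item \textbf{Mahalanobis depth} is $\{1+(x-\mu)^T\Sigma^{-1}(x-\mu)\}^{-1}$, where $\mu$ and $\Sigma$ are the mean and covariance matrix of $F$.
\item \textbf{Projection depth} is $\{1+\sup_{|u|=1}|u^Tx-m(u)|/s(u)\}^{-1}$. We take $m(u)$ and $s(u)$ to be the median and the median absolute deviation of $u^TX$, with the midpoint convention for medians.
\end{itemize}

Abbreviate $D(x)=D(x,F)$ and $D_n(x)=D(x,F_n)$. Fix a bounded decreasing function $h$ on $I$; \citet{maj15} calls $h(D(x))$ the \textit{htped} of $x$. The choices made there are $h(d)=1/2-d$ for halfspace depth and $h(d)=1-d$ for the other two. We set
$$\phi=h^2,\qquad w(x)=\phi(D(x)),\qquad w_n(x)=\phi(D_n(x)).$$
Statements about suprema and near-minimizers are understood in outer probability where necessary.

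\section{The depth covariance matrix}\label{sec:dcm}

For $F$ symmetric about $\mu$, the rank vector is $\tilde X=h(D(X))S(X-\mu)$, and the DCM is
$$\Sigma_D=E\tilde X\tilde X^T=E[w(X)Q(X-\mu)].$$
Its use for principal components rests on the following fact.

\begin{Theorem}[{\citealp[Theorem 3.1]{maj15}}]\label{thm:pop}
Let $X=\mu+\Gamma\Lambda^{1/2}Z$, where $\Gamma=(\gamma_1,\ldots,\gamma_p)$ is orthogonal, $\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$ is positive definite, and $Z$ is spherically symmetric with no atom at $0$. Then $E\tilde X=0$ and
$$\Cov(\tilde X)=\Gamma\diag(\lambda_{D,1},\ldots,\lambda_{D,p})\Gamma^T,\qquad \lambda_{D,i}=E\left[\frac{w(X)\lambda_iZ_i^2}{Z^T\Lambda Z}\right].$$
\end{Theorem}

The original statement has $Z\sim N(0,I_p)$, which should be read as the standardized vector above. The proof is the familiar sign change argument, used for the SCM by \citet{taskinen12} and for weighted signs by \citet{mc19}.

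\section{Asymptotic results}\label{sec:asymp}

\subsection{The sample DCM}
The sample DCM is $\hat S_n(\hat\mu_n)$, where $\hat\mu_n$ estimates $\mu$ and
$$\hat S_n(t)=\frac1n\sum_{i=1}^nw_n(X_i)Q(X_i-t).$$
Theorem 4.2 of \citet{maj15} assumes that $F$ is continuous and symmetric about $\mu$, that $E|X-\mu|^{-3/2}<\infty$, that $\sqrt n(\hat\mu_n-\mu)=O_P(1)$, and

\vspace{.5em}
\noindent\textbf{(D5)} \textit{Uniform convergence}: $\sup_x|D_n(x)-D(x)|\to0$.
\vspace{.5em}

\noindent Its conclusion is
\begin{equation}\label{eq:claim}
\sqrt n\,\vect\{\hat S_n(\hat\mu_n)-\Sigma_D\}\toD N_{p^2}(0,V_0),\qquad V_0=\Var[\vect\{w(X)Q(X-\mu)\}].
\end{equation}
Our positive results need (D5) only in probability, while our counterexamples satisfy it almost surely. We first record what does follow from hypotheses of this kind.

\begin{Lemma}\label{lem:loc}
Let $F$ be symmetric about $\mu$, with $E|X-\mu|^{-1}<\infty$, and let $\sqrt n(\hat\mu_n-\mu)=O_P(1)$. Assume (D5), and that $\phi$ is almost surely continuous at $D(X)$. Then $\sqrt n\{\hat S_n(\hat\mu_n)-\hat S_n(\mu)\}\toP0$. Equivalently,
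\begin{equation}\label{eq:split}
\sqrt n\{\hat S_n(\hat\mu_n)-\Sigma_D\}=\frac1{\sqrt n}\sum_{i=1}^n\{w(X_i)Q(X_i-\mu)-\Sigma_D\}+\Delta_n+o_P(1),
\end{equation}
where $\Delta_n=n^{-1/2}\sum_{i=1}^n\{w_n(X_i)-w(X_i)\}Q(X_i-\mu)$.
\end{Lemma}

Thus (\ref{eq:claim}) holds whenever $\Delta_n\toP0$. In particular, $\phi=1$ gives the CLT for the SCM with estimated location at symmetric distributions. The same proof gives (\ref{eq:claim}) for every bounded $h$ if the population depth is used in place of $D_n$.

Lemma 4.1 of \citet{maj15} amounts to the assertion that (D5) forces $\Delta_n\toP0$. Its proof treats a product $A_kC_k$ as negligible, where $A_k=1/k$ and $C_k$ has trace $\sqrt{N_k}$, with $N_k$ a sample size beyond which the weights are accurate to within $1/k$. This requires $\sqrt{N_k}/k\to0$, which (D5) does not provide. Sample depths typically have errors of exact order $n^{-1/2}$, and we describe them by the following condition.

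\vspace{.5em}
\noindent\textbf{(D6)} \textit{Linearity at one observation}: $\sup_x|D_n(x)-D(x)|=O_P(n^{-1/2})$, and there is a kernel $k\in L^2(F\times F)$, with $Ek(x,X)=0$ for $F$-almost all $x$, such that
$$\sqrt n\{D_n(X_1)-D(X_1)\}=\frac1{\sqrt n}\sum_{j=2}^nk(X_1,X_j)+o_P(1).$$

\begin{Theorem}\label{thm:main}
Let $F$ be symmetric about $\mu$, with $E|X-\mu|^{-1}<\infty$, and let $\sqrt n(\hat\mu_n-\mu)=O_P(1)$. Assume (D6), and that $\phi$ is continuously differentiable on $I$. Define
$$B(y)=E[\phi'(D(X))\,k(X,y)\,Q(X-\mu)],\qquad \Psi(y)=w(y)Q(y-\mu)-\Sigma_D+B(y).$$
Then $\sqrt n\{\hat S_n(\hat\mu_n)-\Sigma_D\}=n^{-1/2}\sum_{i=1}^n\Psi(X_i)+o_P(1)$, and
$$\sqrt n\,\vect\{\hat S_n(\hat\mu_n)-\Sigma_D\}\toD N_{p^2}(0,V),\qquad V=\Var[\vect\Psi(X)].$$
\end{Theorem}

The functions $\phi$ used in the simulations of \citet{maj15} are quadratic polynomials, so for them only (D6) needs checking. The next result does this for all three depths.

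\begin{Proposition}\label{prop:depths}
Let $F$ have a density. Then (D6) holds in each of the following cases.

\noindent(a) \textup{Halfspace depth}, with no further assumption. For $F$-almost every $x$ the infimum defining $D(x)$ is attained at a unique $u=u_x$, and
$$k(x,y)=1\{u_x^T(y-x)\ge0\}-D(x).$$
(b) \textup{Mahalanobis depth}, if $E|X|^4<\infty$. Taking $\mu=0$,
$$k(x,y)=D(x)^2\{2x^T\Sigma^{-1}y+(x^T\Sigma^{-1}y)^2-x^T\Sigma^{-1}x\}.$$
(c) \textup{Projection depth}, if $F$ is symmetric, say about $0$, and for $|u|=1$ the variables $u^TX$ have densities $f_u(t)$ that are jointly continuous in $(u,t)$ and positive at $t=0$ and $t=s(u)$. For $F$-almost every $x$ the ratio $u^Tx/s(u)$ has a unique maximizer $u_x$ on the unit sphere, and with $u=u_x$, $s=s(u_x)$,
$$k(x,y)=\frac1{(s+u^Tx)^2}\left\{\frac{s\,\sign(u^Ty)}{2f_u(0)}+\frac{u^Tx\,\sign(|u^Ty|-s)}{4f_u(s)}\right\}.$$
\end{Proposition}

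The behavior of sample halfspace depth at points with a unique minimal halfspace is known from \citet{masse04}, and the kernel in (c) appears in Lemmas 3.2 and 3.4 of \citet{zc05}. We include direct proofs, in which almost sure uniqueness of $u_x$ is derived from the existence of a density.

The term $B$ cannot be dropped from Theorem \ref{thm:main}, and no choice of limiting covariance would let us replace (D6) by (D5).

\begin{Theorem}\label{thm:false}
Let $p=2$, let $D$ be Mahalanobis depth with $h(d)=1-d$, and let $\hat\mu_n$ be any $\sqrt n$-consistent estimator of the center, such as the sample mean. Both distributions below satisfy all hypotheses of Theorem 4.2 of \citet{maj15}.

\noindent(a) If $F=N_2(0,\diag(1,r^2))$ with $0<r<1$, then the off-diagonal entry of $\sqrt n\{\hat S_n(\hat\mu_n)-\Sigma_D\}$ has a normal limit whose variance is strictly smaller than (\ref{eq:claim}) asserts.

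\noindent(b) If $F$ is the spherical bivariate $t_3$ distribution, then $\sqrt n\,\|\hat S_n(\hat\mu_n)-\Sigma_D\|\toP\infty$.
\end{Theorem}

\subsection{Eigenvectors and eigenvalues}
Corollary 4.4 of \citet{maj15} keeps its structure after the correction, but its constants change. Let $\hat\lambda_{D,1}\ge\cdots\ge\hat\lambda_{D,p}$ be the eigenvalues of $\hat S_n(\hat\mu_n)$, with unit eigenvectors $\hat\gamma_i$ chosen so that $\hat\gamma_i^T\gamma_i\ge0$.

\begin{Corollary}\label{cor:eigen}
Assume the conditions of Theorems \ref{thm:pop} and \ref{thm:main}, with $\lambda_1>\cdots>\lambda_p$ and $Ew(X)>0$. Put $\psi_{ij}=\gamma_i^T\Psi(X)\gamma_j$. Then $g_i=\sqrt n(\hat\gamma_i-\gamma_i)$ and $l_i=\sqrt n(\hat\lambda_{D,i}-\lambda_{D,i})$, $1\le i\le p$, have a joint centered normal limit, in which $(g_1,\ldots,g_p)$ is independent of $(l_1,\ldots,l_p)$. Its covariances are
\begin{align*}
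\mathrm{AVar}(g_i)&=\sum_{j\ne i}\frac{E\psi_{ij}^2}{(\lambda_{D,i}-\lambda_{D,j})^2}\gamma_j\gamma_j^T,\\
\mathrm{ACov}(g_i,g_j)&=-\frac{E\psi_{ij}^2}{(\lambda_{D,i}-\lambda_{D,j})^2}\gamma_j\gamma_i^T\quad(i\ne j),\qquad
\mathrm{ACov}(l_i,l_j)=E\psi_{ii}\psi_{jj}.
\end{align*}
\end{Corollary}

\section{Consequences for robustness and efficiency}\label{sec:eff}

\subsection{Influence of an observation}
The first order effect of an observation $y$ on the sample DCM is $\Psi(y)$, which differs from the influence function in Section 5.1 of \citet{maj15} by $B(y)$. The kernels in Proposition \ref{prop:depths}(a) and (c) are bounded, so $\Psi$ remains bounded for halfspace and projection depths. For Mahalanobis depth it can grow quadratically, as (\ref{eq:psi}) below shows.

\subsection{Asymptotic efficiency}
At an elliptical distribution, $w(X)$ depends only on $|Z|$ and is therefore independent of $Q(X-\mu)$. If (\ref{eq:claim}) were true, the efficiency of the DCM eigenvectors relative to those of the SCM would be $\{Ew(X)\}^2/Ew(X)^2\le1$. Any asymptotic gain over the SCM is thus due to $B$.

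For example, take Mahalanobis depth and $F=N_2(0,\diag(2,1))$, and measure the efficiency of the first eigenvector relative to the sample covariance matrix. By Appendix \ref{app:A}, the SCM has efficiency $0.49$. For the DCM, the covariance $V_0$ would give $0.33$, whereas $V$ gives $0.70$. The simulated values in Table 2 of \citet{maj15} are $0.69$ for $n=300$ and $0.71$ for $n=500$.

\section{Conclusion}\label{sec:concl}
The CLT for the sample DCM is false in its original form. Its assertion about the estimated center is right for continuous weights, and follows from (\ref{eq:taylor}) under a weaker moment condition. The estimated depth adds a first order term. We have identified this term under two hypotheses absent from the original statement: a continuously differentiable weight, and condition (D6), which is automatic for halfspace depth when $F$ has a density. We make no claim about the limit for nonsmooth weights with estimated depth.

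\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Form of $V$ in the normal example}\label{app:A}
We compute the variance of the off-diagonal entry in the setting of Theorem \ref{thm:false}(a). Write $X=(Z_1,rZ_2)^T$ and $Z=\sqrt T\,U$, where $T\sim\chi^2_2$ is independent of $U$, which is uniform on the unit circle. Then
$$w(X)=\omega(T)=\frac{T^2}{(1+T)^2},\qquad \phi'(D(X))D(X)^2=-\omega'(T),\qquad Q_{12}(X)=\frac{rU_1U_2}{U_1^2+r^2U_2^2}.$$
Put $a=E[T\omega'(T)]>0$ and $b=r/\{2(1+r)^2\}$.

Since $U_2/U_1$ is standard Cauchy, $J(\rho)=E[U_1^2/(U_1^2+\rho U_2^2)]$ equals $1/(1+\sqrt\rho)$. This is the known eigenvalue of the bivariate SCM; see \citet{durre15}. It follows that
$$EQ_{12}(X)^2=-r^2J'(r^2)=b,\qquad E[U_1U_2Q_{12}(X)]=r\,\frac{J(r^2)-1/2}{1-r^2}=b.$$
For $y=(z_1,rz_2)^T$, Proposition \ref{prop:depths}(b) gives
$$B_{12}(y)=-E[\omega'(T)\{2Z^Tz+(Z^Tz)^2-T\}Q_{12}(X)].$$
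As $Q_{12}(X)$ is odd in each of $Z_1$ and $Z_2$, only the term $2Z_1Z_2z_1z_2$ in the braces contributes. So $B_{12}(y)=-2abz_1z_2$, and
\begin{equation}\label{eq:psi}
\Psi_{12}(X)=\omega(T)Q_{12}(X)-2ab\,TU_1U_2.
\end{equation}
We have $ET^2=8$ and $EU_1^2U_2^2=1/8$. Integration by parts gives $E[T\omega]=2E\omega+2a$, where $\omega=\omega(T)$. Hence
\begin{equation}\label{eq:v}
v:=E\Psi_{12}(X)^2=bE\omega^2-4ab^2(2E\omega+a),
\end{equation}
while the corresponding entry of $V_0$ is $v_0=bE\omega^2$.

The eigenvalues of $\Sigma_D$ differ by $(1-r)E\omega/(1+r)$. The first eigenvector of the sample covariance matrix has asymptotic variance $r^2/(1-r^2)^2$ in the direction $\gamma_2$. By Corollary \ref{cor:eigen}, the relative efficiency of the DCM is therefore $4b^2(E\omega)^2/v$, and that of the SCM is $4b$.

For numerical values, let $m_j=E(1+T)^{-j}$. Then $m_1=\frac12e^{1/2}\int_{1/2}^\infty t^{-1}e^{-t}dt\approx0.461455$ and $m_{j+1}=(1-m_j)/(2j)$. This gives $E\omega\approx0.3464$, $E\omega^2\approx0.1753$ and $a\approx0.2112$. For $r^2=1/2$ we have $4b\approx0.4853$, and the figures in Section \ref{sec:eff} follow.

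\section{Proofs}\label{app:B}
By (D1) we may take $\mu=0$ throughout.

\begin{proof}[Proof of Theorem \ref{thm:pop}]
By (D1), $\Gamma^T\tilde X=h(D(Z,F_Z))\Lambda^{1/2}Z/|\Lambda^{1/2}Z|$, and $D(Z,F_Z)$ depends only on $|Z|$. Changing the sign of $Z_i$ preserves the law of $Z$, and changes the sign of the $i^{\text{th}}$ coordinate of $\Gamma^T\tilde X$ only. So the coordinates are centered and uncorrelated. Their second moments are the $\lambda_{D,i}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Fix $K>0$. On the event $\sqrt n|\hat\mu_n|\le K$, inequality (\ref{eq:taylor}) bounds $\sqrt n\|\hat S_n(\hat\mu_n)-\hat S_n(0)\|$ by
$$K\left\|\frac1n\sum_{i=1}^nw_n(X_i)Q'(X_i)\right\|+\frac{C\sup\phi}{n}\sum_{i=1}^n\min\left(\frac K{|X_i|},\frac{K^2}{\sqrt n|X_i|^2}\right).$$
The expectation of the second term tends to $0$ by dominated convergence.

In the first term, replacing $w_n$ by $w$ changes the average by a quantity whose expected norm is at most $CE[|w_n(X_1)-w(X_1)|/|X_1|]$, by exchangeability. This also tends to $0$ by dominated convergence, because $w_n(X_1)-w(X_1)$ is bounded and tends to $0$ in probability. Finally, $w$ is even by (D1), so $wQ'$ is odd and integrable, and its sample average tends to $0$ by the law of large numbers.

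The probability of the event is arbitrarily close to one, uniformly in $n$, when $K$ is large. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $M(x)=\phi'(D(x))Q(x)$ is bounded, so $B(X)$ is centered and square integrable. By (\ref{eq:split}) and the ordinary CLT, it suffices to show that $\Delta_n=n^{-1/2}\sum_jB(X_j)+o_P(1)$. Put
$$\xi_i=\sqrt n\{D_n(X_i)-D(X_i)\},\qquad \zeta_i=\frac1{\sqrt n}\sum_{j\ne i}k(X_i,X_j),\qquad e_i=\xi_i-\zeta_i.$$
Since $\max_i|\xi_i|=O_P(1)$ and $\phi'$ is uniformly continuous, the mean value theorem gives $\Delta_n=n^{-1}\sum_iM(X_i)\xi_i+o_P(1)$.

We may replace $\xi_i$ by $\zeta_i$ here. Indeed, for every $\epsilon>0$, the Cauchy--Schwarz inequality gives
$$\frac1n\sum_i|e_i|\le\epsilon+\left(\frac1n\sum_ie_i^2\right)^{1/2}\left(\frac1n\sum_i1\{|e_i|>\epsilon\}\right)^{1/2}.$$
The first factor is $O_P(1)$, because $\max_i|\xi_i|=O_P(1)$ and $E\zeta_i^2\le Ek(X_1,X_2)^2$. By exchangeability, the average in the second factor has expectation $P(|e_1|>\epsilon)$, which tends to $0$ by (D6).

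Now set $R(x,y)=M(x)k(x,y)-B(y)$, so that
$$\frac1n\sum_iM(X_i)\zeta_i=\frac{n-1}{n^{3/2}}\sum_jB(X_j)+\frac1{n^{3/2}}\sum_{i\ne j}R(X_i,X_j).$$
The kernel $R$ has mean zero in each argument when the other is fixed. Two summands of the last sum are therefore orthogonal unless they involve the same unordered pair of indices. So the last term has expected squared norm at most $2E\|R(X_1,X_2)\|^2/n$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:depths}]
In each case $n^{-1/2}k(X_1,X_1)\to0$, so the sum in (D6) may include $j=1$.

\textit{Mahalanobis depth.} Let $q=(x-m)^TA^{-1}(x-m)$. For $(m,A)$ in a small ball about $(0,\Sigma)$, we have $1+q\ge c(1+|x|^2)$ for some $c>0$, and the first two derivatives of $q$ in $(m,A)$ are $O(1+|x|^2)$. So the first two derivatives of $1/(1+q)$ are bounded uniformly in $x$. Let $\bar X$ and $C_n$ be the mean and covariance matrix of $F_n$, and put $\epsilon_n=|\bar X|+\|C_n-\Sigma\|$. If $E|X|^2<\infty$, then $\epsilon_n\to0$ almost surely, and Taylor's theorem gives, uniformly in $x$,
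\begin{equation}\label{eq:mhd}
D_n(x)-D(x)=D(x)^2\{2x^T\Sigma^{-1}\bar X+x^T\Sigma^{-1}(C_n-\Sigma)\Sigma^{-1}x\}+O(\epsilon_n^2).
\end{equation}
Since $D(x)^2(|x|+|x|^2)$ is bounded, (D5) holds almost surely. If $E|X|^4<\infty$, then $\epsilon_n=O_P(n^{-1/2})$ and $C_n=n^{-1}\sum_jX_jX_j^T+O_P(1/n)$, and the stated kernel is centered and square integrable. This proves (b).

\textit{A step common to (a) and (c).} Let $G_n=\sqrt n(F_n-F)$. We use the classical fact that the halfspaces of $\R^p$ form a Donsker class \citep{dudley78}, in the following form:

\vspace{.5em}
\noindent\textbf{(E)} The supremum of $|G_n(H)|$ over all halfspaces $H$ is $O_P(1)$. If $H_n$ and $H_n'$ are halfspaces, possibly depending on the sample, and $F(H_n\triangle H_n')\toP0$, then $G_n(H_n)-G_n(H_n')\toP0$.
\vspace{.5em}

\noindent Because $F$ has a density, the halfspace $\{y:u^Ty\ge t\}$ is continuous in $(u,t)$ for the distance $F(\cdot\,\triangle\,\cdot)$.

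Both depths have the form $D(x)=\inf_{|u|=1}d(x,u)$ and $D_n(x)=\inf_{|u|=1}d_n(x,u)$. With $\eta_n=\sqrt n(d_n-d)$, we shall check that
\begin{itemize}
\item[(i)] $d$ is continuous, and $d(x,\cdot)$ has a unique minimizer $u_x$ for $F$-almost every $x$;
\item[(ii)] $\sup_{x,u}|\eta_n(x,u)|=O_P(1)$;
\item[(iii)] $\eta_n(X_1,\hat u_n)=n^{-1/2}\sum_jk(X_1,X_j)+o_P(1)$ for any random unit vectors $\hat u_n\toP u_{X_1}$.
\end{itemize}
These imply (D6) by the standard sandwich argument for optimal values (see, e.g., \citealp{shapiro91}), as follows. The uniform rate is immediate from (ii). Choose $\hat u_n$ with $d_n(X_1,\hat u_n)\le D_n(X_1)+1/n$. Then $d(X_1,\hat u_n)\toP D(X_1)$ by (ii), so $\hat u_n\toP u_{X_1}$ by (i) and compactness. Now apply (iii) to both ends of
$$\eta_n(X_1,\hat u_n)-n^{-1/2}\le\sqrt n\{D_n(X_1)-D(X_1)\}\le\eta_n(X_1,u_{X_1}).$$
The kernels in (a) and (c) are centered and bounded. They are measurable because $u_x$ is continuous on the set where it is unique.

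\textit{Halfspace depth.} Here $d(x,u)=F(H_{x,u})$ is continuous and $\eta_n(x,u)=G_n(H_{x,u})$, so (ii) and (iii) follow from (E). It remains to prove uniqueness.

Let $f$ be the density of $F$. Then $F$-almost every $x$ is a Lebesgue density point of $\{f>0\}$. For such $x$, every slab $\{y:0\le u^T(y-x)<c\}$ with $c>0$ has positive probability, since it contains a half-ball centered at $x$. Suppose such an $x$ has two minimizers $u\ne u'$. Any $v\in\mathbb Q^p$ close enough to $u-u'$ satisfies $u^Tv>0>(u')^Tv$. For $t>0$,
$$D(x+tv)\le d(x+tv,u)<d(x,u)=D(x),$$
and $u'$ gives the same conclusion for $t<0$. Thus $x$ lies in
$$N_v=\{x:D(x+tv)<D(x)\text{ for all }t\ne0\}.$$
This set is Borel because $D$ is continuous. It meets each line parallel to $v$ at most once, so it is Lebesgue null by Fubini's theorem. There are countably many $v$, and (a) follows.

\textit{Projection depth.} Here $m(u)=0$, and $s(u)$ is the unique upper quartile of $u^TX$, so it is positive and continuous in $u$. Let $m_n$ and $s_n$ be the sample versions. Since $m_n$ is odd and $s_n$ is even in $u$, we may take
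$$d(x,u)=\frac{s(u)}{s(u)+(u^Tx)_+},\qquad d_n(x,u)=\frac{s_n(u)}{s_n(u)+(u^Tx-m_n(u))_+}.$$
The function $O(x)=\max_{|u|=1}u^Tx/s(u)$ is finite and convex, hence differentiable almost everywhere. Each maximizer $u$ gives a subgradient $u/s(u)$. So at a point of differentiability $x\ne0$, the only maximizer is $u_x=\nabla O(x)/|\nabla O(x)|$, and $u_x^Tx>0$. This proves (i).

By compactness, $f_u(t)$ is bounded above and away from zero for $t$ within some fixed distance of $0$ or $\pm s(u)$, uniformly in $u$. The first part of (E) then gives $\sup_u|m_n(u)|=O_P(n^{-1/2})$. Consequently, near $s(u)$, the empirical distribution function of the $|u^TX_i-m_n(u)|$ is uniformly within $O_P(n^{-1/2})$ of the distribution function of $|u^TX|$. Hence $\sup_u|s_n(u)-s(u)|=O_P(n^{-1/2})$ too. For $s$ bounded away from zero, $s/\{s+(t-m)_+\}$ is Lipschitz in $(m,s)$ uniformly in $t$. This proves (ii).

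For (iii), write $u=u_{X_1}$. Almost surely no hyperplane contains more than $p$ observations. So the sets
$$\{y:\hat u_n^Ty\le m_n(\hat u_n)\}\quad\text{and}\quad\{y:|\hat u_n^Ty-m_n(\hat u_n)|\le s_n(\hat u_n)\}$$
have $F_n$-measure $1/2+O(1/n)$. Substitute $F_n=F+n^{-1/2}G_n$. Apply the mean value theorem to the $F$-measures, and (E) to the $G_n$-measures, noting that a slab is a difference of two halfspaces. This yields
\begin{align*}
f_u(0)\sqrt n\,m_n(\hat u_n)&=-G_n\{y:u^Ty\le0\}+o_P(1),\\
2f_u(s(u))\sqrt n\{s_n(\hat u_n)-s(\hat u_n)\}&=-G_n\{y:|u^Ty|\le s(u)\}+o_P(1).
\end{align*}
In the second line the terms in $m_n$ cancel because $f_u$ is even. Near $m=0$, $s=s(u)$ and $t=u^TX_1>0$, the function $s/\{s+(t-m)_+\}$ is smooth. Its partial derivatives in $m$ and $s$ at that point are $s/(s+t)^2$ and $t/(s+t)^2$. Combining these with the last display gives (iii), and hence (c).
\end{proof}

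\begin{proof}[Proof of Theorem \ref{thm:false}]
Both distributions are elliptical and have a bounded density on $\R^2$, so $E|X|^{-3/2}<\infty$. Both have finite second moments, so the sample mean is $\sqrt n$-consistent, and (D5) holds almost surely by (\ref{eq:mhd}).

(a) Theorem \ref{thm:main} applies by Proposition \ref{prop:depths}(b), and (\ref{eq:v}) shows that $v<v_0$.

(b) Rescale so that $\Sigma=I_2$. Put $A_n=C_n-I_2$ and $\kappa(x)=2|x|^2/(1+|x|^2)^3$. By (\ref{eq:mhd}), uniformly in $x$,
$$w_n(x)-w(x)=-\kappa(x)(2x^T\bar X+x^TA_nx)+O(\epsilon_n^2).$$
Since $\kappa(x)(|x|+|x|^2)$ is bounded, the law of large numbers gives
$$n^{-1/2}\Delta_n=-L(A_n)+o_P(1)\|A_n\|+O_P(n^{-1/2}),\qquad L(A)=E[\kappa(X)(X^TAX)Q(X)].$$
For symmetric $A\ne0$ we have $\Tr\{AL(A)\}=E[\kappa(X)(X^TAX)^2/|X|^2]>0$. So the linear map $L$ is injective on symmetric matrices, and $\|L(A)\|\ge c\|A\|$ for some $c>0$. By (\ref{eq:split}),
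$$\sqrt n\,\|\hat S_n(\hat\mu_n)-\Sigma_D\|\ge(c-o_P(1))\sqrt n\,\|A_n\|-O_P(1).$$

The squared first coordinates $Y_i$ of the $X_i$ are iid and nonnegative, with mean $1$ and $P(Y_1>t)\sim c't^{-3/2}$ for some $c'>0$. For such variables, $n^{-2/3}\sum_{i\le n}(Y_i-1)$ converges in law to a nondegenerate stable distribution of index $3/2$, which has no atoms \citep[Section XVII.5]{feller71}. The $(1,1)$ entry of $n^{1/3}A_n$ has the same limit. Hence $\sqrt n\|A_n\|\toP\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eigen}]
For $i<j$, interchange $Z_i$ and $Z_j$ in the formula for $\lambda_{D,j}$, which leaves $w(X)$ unchanged. With $\tau=\sum_{l\ne i,j}\lambda_lZ_l^2$,
$$\lambda_{D,i}-\lambda_{D,j}=E\left[w(X)\left\{\frac{\lambda_iZ_i^2}{\lambda_iZ_i^2+\lambda_jZ_j^2+\tau}-\frac{\lambda_jZ_i^2}{\lambda_jZ_i^2+\lambda_iZ_j^2+\tau}\right\}\right]>0,$$
since the expression in braces is almost surely positive.

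Let $W$ be the normal limit of $\sqrt n\,\Gamma^T\{\hat S_n(\hat\mu_n)-\Sigma_D\}\Gamma$. Its entries have the same covariances as the $\psi_{ij}$. Simple eigenvalues and their eigenvectors are smooth functions of a symmetric matrix. Differentiating the eigenvalue equation and applying the delta method gives, jointly,
$$l_i\toD W_{ii},\qquad g_i\toD\sum_{j\ne i}\frac{W_{ij}}{\lambda_{D,i}-\lambda_{D,j}}\gamma_j.$$

By Lemma \ref{lem:loc}, $W$ is also the limit when $\hat\mu_n$ is replaced by $0$. Reflecting the whole sample in the hyperplane $\gamma_i^\perp$ preserves its law and, by (D1), the sample depths of the observations. So the law of $W$ is invariant under conjugation by diagonal matrices with entries $\pm1$. It follows that each $W_{ij}$ with $i<j$ is uncorrelated with all other entries on or above the diagonal. This gives the stated covariances and the independence.
\end{proof}

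\end{document}
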